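\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\avg}{\operatorname{avg}}
\title{Sharp Particle-Uniform Error Rates for the\\ Tamed Interacting Particle Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Tamed interacting particle Langevin algorithms maximise the marginal likelihood of latent variable models with superlinear gradients. For strongly convex potentials whose local Lipschitz constant grows with order $\ell$, the known guarantees need $\epsilon^{-4(\ell+1)}$ iterations for accuracy $\epsilon$, or $d^{2\ell+2}\epsilon^{-2}$ under an extra coordinate-wise condition. We show that $d^{(\ell+1)/2}\epsilon^{-1}$ iterations suffice, up to logarithms and without the extra condition. The discretisation error is of first order in the stepsize $\lambda$, uniformly in time and in the number of particles, and this order persists under exponential growth. We then remove all growth and smoothness assumptions. For every strongly convex potential the discretisation error is at most of order $\lambda^{1/4}d^{3/4}$, up to a logarithm and again uniformly in the number of particles, so the dimension exponent no longer depends on $\ell$. Lower bounds show that the exponents $1$ and $1/4$ are both optimal for these algorithms.
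\end{abstract}

\section{Introduction}
A latent variable model is specified by a joint density $p_\theta(x,y)$, where $y$ is observed and $x$ is not. It is usually fitted by maximising the marginal likelihood $\int p_\theta(x,y)\,dx$, classically with the Expectation-Maximization algorithm \cite{EM}. When the expectation step has no closed form, it can be approximated by a Langevin chain \cite{Soul}. Alternatively, the parameter can be evolved together with $N$ particles, as in particle gradient descent \cite{Kuntz,Caprio}. The interacting particle Langevin algorithm (IPLA) of \cite{Ipla} also perturbs the parameter with noise, so that the whole system discretises a Langevin diffusion in which $N$ is an inverse temperature. Proximal and kinetic versions appear in \cite{Prox,Kinetic}.

Euler schemes diverge when the gradient is superlinear \cite{HJK11}, and taming is a standard explicit remedy \cite{HJK12,Sab,TULA}. Johnston, Makras and Sabanis \cite{JMS} brought taming to IPLA. They assume strong convexity and a local Lipschitz constant of polynomial order $\ell$, and obtain a discretisation error $\lambda^{1/2}d^{\ell+1}$ for two algorithms. The first, tIPLAu, slows time by the factor $N^{2\ell+1}$. The second, tIPLAc, requires dissipativity in each coordinate. Both devices serve to control high moments of individual particles.

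More is known for a single chain. First-order Wasserstein bounds hold for globally Lipschitz gradients \cite{PW}, and for polynomial growth under a regular Hessian or with a randomised scheme \cite{LN,WY}. Non-smooth potentials of polynomial growth are treated in \cite{LMS}, and proximal schemes for polynomial growth in \cite{Benko}. The superlinear results do not transfer directly to the present problem. The particle system has dimension $d^\theta+Nd^x$ with $N$ of order $\epsilon^{-2}$, and their constants grow with a power of the dimension that increases with the growth order.

This paper determines the order of the discretisation error that holds uniformly in $N$, both with and without smoothness. The arguments use only the second moment of the algorithm, so neither the time change nor the coordinate-wise condition is needed. They cover tIPLAu itself. A detailed comparison is given in Subsection \ref{summary}.

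\subsection{Notation}
The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $B(w,R)$ is a closed ball. We write $\avg_i$ for $N^{-1}\sum_{i=1}^N$, $\Law(X)$ for the law of $X$, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The Wasserstein-2 distance is $W_2$, and $\Ent(\nu)=\int\nu\log\nu$ for a density $\nu$. The positive constants $C,c$ may change between lines, and $\widetilde{\mathcal O}$ hides logarithmic factors.

\section{Setting and Definitions}
\subsection{Initial setup}
Fix the data $y$. Let $v=(\theta,x)\in\R^{d^\theta}\times\R^{d^x}=\R^d$ and $U(v)=-\log p_\theta(x,y)$. We seek the maximiser $\theta^*$ of
\[
k(\theta)=\int_{\R^{d^x}}e^{-U(\theta,x)}\,dx .
\]
The potential will be $\mu$-strongly convex. Let $h$ be any Borel selection of its subdifferential, so that $h=\nabla U$ when $U$ is differentiable, and put $g(v)=h(v)-\mu v$. Superscripts $\theta$ and $x$ denote the two blocks of a vector. As in \cite{Ipla}, the reference measure is
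\[
\pi^N(d\theta,dx^1,\dots,dx^N)=\frac1{\mathcal Z}\exp\Big(-\sum_{i=1}^NU(\theta,x^i)\Big)\,d\theta\,dx^1\cdots dx^N .
\]

\subsection{Taming approach}
For a level $M>0$ define
\[
g_M(v)=a(v)g(v),\qquad h_M(v)=\mu v+g_M(v),
\]
where $a$ is one of the two factors
\[
a=\frac1{1+|g|/M}\quad\text{(rational taming)},\qquad a=\min\Big\{1,\frac M{|g|}\Big\}\quad\text{(clipping)}.
\]
The first, together with the splitting off of $\mu v$, is the choice of \cite{JMS}. Clipped Langevin drifts go back to \cite{RT}. We set $\chi=1$ for rational taming and $\chi=0$ for clipping. In both cases
\begin{equation}\label{basic}
0<a\le1,\qquad |g_M|\le M,\qquad 1-a\le|g_M|/M .
\end{equation}
With $V_n^i=(\theta_n,X_n^i)$ and independent standard Gaussian vectors $\xi_n^i$, the algorithm is
\begin{equation}\label{alg}
\begin{aligned}
\theta_{n+1}&=\theta_n-\lambda\avg_ih_M^\theta(V_n^i)+\sqrt{2\lambda/N}\,\xi_{n+1}^0,\\
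X_{n+1}^i&=X_n^i-\lambda h_M^x(V_n^i)+\sqrt{2\lambda}\,\xi_{n+1}^i,\qquad i=1,\dots,N.
\end{aligned}
\end{equation}
Rational taming with $M=\lambda^{-1/2}$ is exactly tIPLAu, run with the nominal stepsize $N^{2\ell+1}\lambda$. In our parametrisation, the discretisation error given by \cite[Theorem 1]{JMS} is therefore
\begin{equation}\label{old}
C\,N^{\ell+1/2}\lambda^{1/2}(1+d^x+d^\theta/N)^{\ell+1}.
\end{equation}

\subsection{Essential quantities and proof strategy}
The effective dimension is
\[
D=d^x+d^\theta/N .
\]
Give $(\R^d)^N$ the norm $\|z\|^2=\avg_i|v^i|^2$, where $z=(v^1,\dots,v^N)$. Let $\Hs$ be the subspace on which all $v^i$ have the same $\theta$-block. It has dimension $ND$, and the orthogonal projection $\Pi$ onto $\Hs$ averages the $\theta$-blocks. This is the rescaling used in \cite{Ipla,JMS}. We regard $\pi^N$ as a measure on $\Hs$ and compute $W_2$ with $\|\cdot\|$. Put
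\[
\bar U(z)=\avg_iU(v^i),\qquad G(z)=\Pi\big(h(v^i)\big)_i,\qquad G_M(z)=\Pi\big(h_M(v^i)\big)_i .
\]
Then $\pi^N\propto e^{-N\bar U}$, and $G$ is a subgradient of $\bar U$ on $\Hs$. For $Z_n=(V_n^i)_i$, the recursion \eqref{alg} reads
\[
Z_{n+1}=Z_n-\lambda G_M(Z_n)+\sqrt{2\lambda/N}\,\zeta_{n+1},\qquad \zeta_{n+1}\text{ standard Gaussian in }\Hs .
\]

We bound $W_2(\Law(Z_n),\pi^N)$ in two ways. Without smoothness, we use the energy--entropy method of \cite{DMM}. The tamed drift is in general not a gradient, but it satisfies a subgradient inequality for a modified potential. We show that the modification changes the free energy per particle by an amount controlled by the mean of $|g_M|/M$. The mean of $|g_M|$ is in turn bounded using one ball on which $U$ is bounded. This last step resembles the classical estimate for the local time of a reflected diffusion \cite{Tanaka}, used for sampling in \cite{Lehec}.

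With smoothness, we couple the algorithm to the stationary diffusion and use the Poisson-equation corrector of Pedrotti and Whalley \cite{PW}. Their proof uses global contractivity of the Euler map, which a tamed map need not have. We replace it by an inequality whose remainder involves only the stationary process. Every high moment is then taken under $\pi^N$.

\section{Main Assumptions and Results}
The first two assumptions are in force throughout.

\medskip\noindent\textbf{H1.} $U:\R^d\to\R$ is such that $U-\frac\mu2|\cdot|^2$ is convex, where $\mu>0$.

\medskip\noindent\textbf{H2.} $Z_0$ is independent of the noise and $\E\|Z_0\|^2<\infty$.

\medskip\noindent We add a constant to $U$ so that $\min U=0$. Denote the minimiser by $v_\circ$, and put $z_\circ=(v_\circ,\dots,v_\circ)$ and $Q(v)=\frac\mu2|v-v_\circ|^2$. Note that $Q\le U$. The first-order bounds need one of the following conditions, of which the second is weaker.

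\medskip\noindent\textbf{H3-i.} $U\in C^1$, and for some $L,\ell>0$, $\ |h(v)-h(v')|\le L(1+|v|^\ell+|v'|^\ell)|v-v'|$ for all $v,v'$.

\medskip\noindent\textbf{H3-ii.} $U\in C^1$, and the Lipschitz constant $\omega(r)$ of $h$ on $B(0,r)$ is finite, with $\log\omega(r)=o(r^2)$ as $r\to\infty$.

\medskip\noindent Conditions H3-i and H1 are A1 and A2 of \cite{JMS}, and H2 weakens their A4. Their A3 is not used.

\begin{remark}\label{rem}
Fix any $\rho>0$ and any $b\ge\max_{|v|\le\rho}U(v)$. This imposes nothing on $U$, since a finite convex function is continuous. From $Q(0)\le U(0)$ we get $\mu|v_\circ|^2\le2b$. Under H3-i one may take
\[
\rho=1,\qquad b=L+|h(0)|+|h(0)|^2/(2\mu),
\]
which involves neither $\ell$ nor the dimension. Indeed, $U(0)\le|h(0)|^2/(2\mu)$, and $|h(v)|\le|h(0)|+2L|v|$ on the unit ball.
\end{remark}

\subsection{Properties of the taming functions}
The following inequalities hold for both tamings. They are proved in Appendix \ref{app:prop}.

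\begin{property}\label{P1}
For all $v$, $\ \langle h_M(v),v\rangle\ge\frac\mu2|v|^2+\rho|g_M(v)|-b$.
\end{property}

\begin{property}\label{P2}
Let $\widetilde U=aU+(1-a)(Q-2b)$. For all $v,w$,
\[
\langle h_M(v),v-w\rangle\ge\widetilde U(v)-U(w)+\frac\mu4|v-w|^2 .
\]
\end{property}

For the third property, suppose that $h$ is locally Lipschitz and fix $R>0$. Let $\Lambda(w)\ge\mu$ be the Lipschitz constant of $h$ on $B(w,R)$. Call a pair $(w,u)\in\R^d\times\R^d$ \emph{regular} if
\begin{equation}\label{regular}
|u|\le\frac R4\qquad\text{and}\qquad\lambda M+\frac{|g(w)|^2}{\mu M}\le\frac1{64}\min\Big\{R,\frac M{\Lambda(w)}\Big\}.
\end{equation}

\begin{property}\label{P3}
If $\lambda\le1/(4\mu)$, then for all $v,w,u$,
\[
\big|v-w-u-\lambda(h_M(v)-h(w))\big|^2\le(1-\lambda\mu)|v-w-u|^2+\lambda\mathcal R(w,u),
\]
where the remainder, which does not depend on $v$, is
\[
\mathcal R(w,u)=4\Lambda(w)|u|^2+\frac{8\chi|g(w)|^4}{\mu M^2}+\frac4\mu\big(M+|g(w)|\big)^2\mathbf 1_{\{(w,u)\text{ not regular}\}} .
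\]
\end{property}

\subsection{Preliminary statements}
\begin{proposition}\label{target}
Let $Y=(Y^i)_i$ have law $\pi^N$ and $\theta$-block $\vartheta$. Then
\[
\E|\vartheta-\theta^*|^2\le\frac{d^\theta}{\mu N},\qquad\E\|Y-z_\circ\|^2\le\frac D\mu,\qquad\E\,e^{U(Y^i)/2}\le4^D\quad(1\le i\le N).
\]
\end{proposition}
\begin{proof}
The first two bounds are known \cite{Ipla,JMS}, and we recall the argument. Let $f$ be $m$-strongly convex on $\R^p$ with minimiser $y_0$, and let $X$ have density proportional to $e^{-f}$. Integration by parts on balls centred at $y_0$ gives $m\E|X-y_0|^2\le\E\langle\nabla f(X),X-y_0\rangle\le p$. Apply this to $N\bar U$ on $\Hs$, and to $-N\log k$, which is $N\mu$-strongly convex by Pr\'ekopa's theorem \cite{Prekopa}.

For the third bound, convexity gives $f(\frac{y+y_0}2)-f(y_0)\le\frac12(f(y)-f(y_0))$. A change of variables then yields
\begin{equation}\label{half}
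\E\,e^{(f(X)-\min f)/2}\le2^p .
\end{equation}
Apply \eqref{half} to $U(\vartheta,\cdot)$ conditionally on $\vartheta$, and note that $\min_xU(\vartheta,x)\le\bar U(Y)$. Jensen's inequality and \eqref{half} for $N\bar U$ give
\[
\E\,e^{U(Y^i)/2}\le2^{d^x}\E\,e^{\bar U(Y)/2}\le2^{d^x}\big(\E\,e^{N\bar U(Y)/2}\big)^{1/N}\le2^{d^x+D}.\qedhere
\]
\end{proof}

\subsection{Discretisation error estimates}
\begin{proposition}\label{rough}
Let H1 and H2 hold, $\lambda\le1/(4\mu)$ and $M\le\sqrt{D/\lambda}$. Put $K=b+D$ and
\[
T=3b+\frac D2\log\Big(1+\frac{2D}{\mu\rho^2}\Big)+\log\frac1{\lambda\mu},\qquad
\delta=\frac1\rho\Big(\frac TM+2\lambda M\Big)+9\lambda\mu .
\]
Then, for all $n\ge0$ and $N\ge1$,
\[
W_2(\Law(Z_n),\pi^N)\le4e^{-\mu\lambda n/10}\big(\E\|Z_0\|^2+K/\mu\big)^{1/2}+6\sqrt{\delta K/\mu}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:rough}.\end{proof}

\begin{proposition}\label{smooth}
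Let H1 and H2 hold, $\lambda\le1/(4\mu)$ and $\lambda^{-1/2}\le M\le\sqrt D/\lambda$. Put $R_0=(\E\|Z_0-z_\circ\|^2)^{1/2}$. In each of the cases below, for all $n\ge0$ and $N\ge1$,
\[
W_2(\Law(Z_n),\pi^N)\le e^{-\mu\lambda n/2}\big(R_0+\sqrt{D/\mu}\big)+\mathcal E .
\]
\begin{itemize}
\item[(i)] H3-i holds, $M\ge C_0D^{(\ell+1)/2}$ and $\mathcal E=C\big(\lambda D^{(\ell+1)/2}+\chi D^{\ell/2+1}/M\big)$. The constants $C_0$ and $C$ depend only on $\mu,L,\ell,|h(0)|$.
\item[(ii)] H3-ii holds and $\mathcal E=C(\lambda+\chi/M)$. The constant $C$ depends only on $U,\mu,d$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:smooth}.\end{proof}

\subsection{Main results and global error}
\begin{theorem}[No growth or smoothness assumption]\label{T1}
Let H1 and H2 hold, $\lambda\le1/(4\mu)$ and $M=\sqrt{D/\lambda}$. There is $C$, depending only on $\mu,\rho,b$, such that for either taming and all $n,N$,
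\[
\|\theta_n-\theta^*\|_{L^2}\le\sqrt{\frac{d^\theta}{\mu N}}+4e^{-\mu\lambda n/10}\Big(\E\|Z_0\|^2+\frac{b+D}\mu\Big)^{1/2}+C\lambda^{1/4}D^{3/4}\log^{1/2}\frac D{\lambda\mu}.
\]
For $M=\lambda^{-1/2}$, and so for tIPLAu, the same holds with $D$ in place of $D^{3/4}$.
\end{theorem}
\begin{proof}
The map $z\mapsto\theta$ is $1$-Lipschitz on $\Hs$, so Proposition \ref{target} gives
\begin{equation}\label{split}
\|\theta_n-\theta^*\|_{L^2}\le\sqrt{d^\theta/(\mu N)}+W_2(\Law(Z_n),\pi^N).
\end{equation}
In Proposition \ref{rough} we have $K\le CD$, $T\le CD\log(D/\lambda\mu)$, $\lambda M\le D/M$ and $\lambda\mu\le\sqrt{\lambda\mu}\le\sqrt{\mu D}/M$. Hence $\delta K\le CD^2M^{-1}\log(D/\lambda\mu)$, and it remains to substitute $M$.
\end{proof}

\begin{theorem}[First order]\label{T2}
Under the hypotheses of Proposition \ref{smooth}, for all $n,N$,
\[
\|\theta_n-\theta^*\|_{L^2}\le\sqrt{\frac{d^\theta}{\mu N}}+e^{-\mu\lambda n/2}\Big(R_0+\sqrt{\frac D\mu}\Big)+\mathcal E .
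\]
In particular, under H1, H2 and H3-i, and with $c,C$ depending only on $\mu,L,\ell,|h(0)|$:
\begin{itemize}
\item[(a)] for either taming with $M=\sqrt D/\lambda$ and $\lambda\le cD^{-\ell/2}$, one has $\mathcal E\le C\lambda D^{(\ell+1)/2}$;
\item[(b)] for clipping with $M=\sqrt{D/\lambda}$ and $\lambda\le cD^{-\ell}$, one has $\mathcal E\le C\lambda D^{(\ell+1)/2}$;
\item[(c)] for tIPLAu with $\lambda\le cD^{-\ell-1}$, one has $\mathcal E\le C\lambda^{1/2}D^{\ell/2+1}$.
\end{itemize}
Under H3-ii in place of H3-i, these three orders in $\lambda$ hold for all $\lambda\le\min\{1,1/(4\mu)\}$, with constants depending only on $U,\mu,d$.
\end{theorem}
\begin{proof}
Combine \eqref{split} with Proposition \ref{smooth} and substitute the values of $M$.
\end{proof}

The next theorem shows that none of these orders in $\lambda$ can be increased.

\begin{theorem}[Lower bounds]\label{T3}
Let $d^\theta=d^x=1$ and $Z_0=0$. There is an absolute constant $c>0$ with the following properties.
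\begin{itemize}
\item[(a)] For either taming, every $\lambda\le1/4$ and every $M\ge1$, there is a potential satisfying H1 with $\mu=1$, $\rho=1/2$, $b=1/8$ for which
\[
\limsup_{n\to\infty}\lim_{N\to\infty}\|\theta_n-\theta^*\|_{L^2}\ge c\lambda^{1/4}.
\]
\item[(b)] There is a quadratic potential for which rational taming gives $\lim_n|\E\theta_n-\theta^*|=1/(M+1)$, for all $\lambda\le1/4$, $M$ and $N$.
\item[(c)] There is a smooth potential satisfying H1, with bounded Hessian, for which clipping gives $\limsup_n\E|\theta_n-\theta^*|\ge c\lambda$, for all $\lambda\le c$, $M\ge\lambda^{-1/2}$ and $N$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{corollary}\label{cor}
Let $\epsilon\in(0,1]$ and $N=\lceil9d^\theta/(\mu\epsilon^2)\rceil$, so that $D\le d^x+\mu/9$. Then $\|\theta_n-\theta^*\|_{L^2}\le\epsilon$ is reached with the following numbers of iterations.
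\begin{itemize}
\item[(a)] Under H1 and H2, with $M=\sqrt{D/\lambda}$: $\ n=\widetilde{\mathcal O}\big((d^x)^3\epsilon^{-4}\big)$.
\item[(b)] If H3-i also holds, with $M=\sqrt D/\lambda$: $\ n=\widetilde{\mathcal O}\big((d^x)^{(\ell+1)/2}\epsilon^{-1}\big)$.
\item[(c)] If H3-i also holds, with tIPLAu: $\ n=\widetilde{\mathcal O}\big((d^x)^{\ell+2}\epsilon^{-2}\big)$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $\lambda=c\epsilon^4D^{-3}\log^{-2}(2D/\epsilon)$, $\lambda=c\epsilon D^{-(\ell+1)/2}$ and $\lambda=c\epsilon^2D^{-\ell-2}$ respectively. For small $c$, the first and last terms in Theorems \ref{T1} and \ref{T2} are at most $\epsilon/3$. So is the middle term after $\widetilde{\mathcal O}(1/(\mu\lambda))$ steps.
\end{proof}

\subsection{Contributions and discussion}\label{summary}
Table \ref{tab} compares Corollary \ref{cor} with \cite{JMS}, which to our knowledge contains the best previous bounds for this problem.

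\begin{table}[h]
\centering
\caption{Iterations for accuracy $\epsilon$, up to logarithms. Every row assumes strong convexity and uses $N\asymp d^\theta\epsilon^{-2}$ gradients or subgradients per iteration.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
&Further assumptions on $U$&Iterations\\
\midrule
tIPLAu \cite{JMS}&H3-i&$(d^\theta)^{2\ell+1}(d^x)^{2\ell+2}\epsilon^{-4(\ell+1)}$\\
tIPLAc \cite{JMS}&H3-i, coordinate-wise dissipativity&$(d^\theta+d^x)^{2\ell+2}\epsilon^{-2}$\\
\midrule
tIPLAu, this paper&H3-i&$(d^x)^{\ell+2}\epsilon^{-2}$\\
\eqref{alg} with $M=\sqrt D/\lambda$&H3-i&$(d^x)^{(\ell+1)/2}\epsilon^{-1}$\\
\eqref{alg} with $M=\sqrt{D/\lambda}$&none&$(d^x)^3\epsilon^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{T2}(c) removes the factor $N^{\ell+1/2}$ from \eqref{old} without changing the algorithm. By Theorem \ref{T3}(b), the remaining order $\lambda^{1/2}$ is exact for tIPLAu, and it is caused by the taming. Raising the level $M$, or clipping, gives first order. For the untamed IPLA, first order was obtained in \cite{Ipla} under a globally Lipschitz gradient and additional smoothness. Clipping at $M=\sqrt{D/\lambda}$ satisfies both Theorem \ref{T1} and Theorem \ref{T2}(b), so one algorithm attains both optimal exponents.

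The rate $\lambda^{1/4}$ also appears as an upper bound for single chains. It is proved in \cite{Lehec} for a projected scheme with a Lipschitz potential, and in \cite{LMS} for a tamed scheme with a dimension exponent proportional to the growth order. The latter allows non-convex potentials, which we do not. Theorem \ref{T1} needs neither a projection nor a growth bound, is uniform in $N$, and is matched by Theorem \ref{T3}(a).

The lower bounds concern the family \eqref{alg} and the order in $\lambda$. We do not claim that the powers of $D$ are optimal, or that the logarithm in Theorem \ref{T1} is necessary. Our transient terms decay at rates $\mu/10$ and $\mu/2$ per unit time, against $\mu$ in \cite{JMS}, which affects the iteration counts by an absolute factor.

\section{Examples}
\subsection{A potential of high polynomial order}
For $m\ge1$ put $U_m=|x|^{4m}+|x|^{2m}|\theta|^{2m}+|\theta|^{4m}+|x|^{2m}+|\theta|^{2m}$. Up to a constant, $U=U_m+U_1$ is the example of \cite[Section 4.2]{JMS}, for which $\mu=2$ and $\ell=4m-2$. On the unit ball $|x|^{2m}+|\theta|^{2m}\le1$, so $U_m\le2$. Thus $\rho=1$ and $b=4$ are admissible for every $m$. For the value $m=15$ simulated in \cite{JMS}, the guarantee there for tIPLAc is $d^{118}\epsilon^{-2}$ iterations. Corollary \ref{cor}(a) gives $(d^x)^3\epsilon^{-4}$, with a constant independent of $m$.

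\subsection{Poisson regression with random effects}
Let $y_j\mid x\sim\mathrm{Poisson}(e^{x_j})$ and $x\sim\mathcal N(F\theta,\sigma^2I)$ for a design matrix $F$, and add a ridge penalty with weight $\alpha>0$. Up to a constant,
\[
U(\theta,x)=\sum_j(e^{x_j}-y_jx_j)+\frac{|x-F\theta|^2}{2\sigma^2}+\frac\alpha2|\theta|^2 .
\]
The quadratic part is positive definite, so H1 holds. Condition H3-i fails for every $\ell$. However, $\omega(r)\le e^r+C$, so H3-ii holds and Theorem \ref{T2} gives accuracy $\epsilon$ in $\widetilde{\mathcal O}(\epsilon^{-1})$ iterations.

\begin{thebibliography}{99}\small
\bibitem{Ipla}\"O.~D. Akyildiz, F.~R. Crucinio, M. Girolami, T. Johnston, S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429.
\bibitem{BGL}D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
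\bibitem{Benko}M. Benko, I. Chlebicka, J. Endal, B. Miasojedow. Langevin Monte Carlo beyond Lipschitz gradient continuity. arXiv:2412.09698.
\bibitem{TULA}N. Brosse, A. Durmus, \'E. Moulines, S. Sabanis. The tamed unadjusted Langevin algorithm. \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{Caprio}R. Caprio, J. Kuntz, S. Power, A.~M. Johansen. Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. \emph{J. Mach. Learn. Res.}, 2025.
\bibitem{Prox}P. Cordero Encinar, F.~R. Crucinio, \"O.~D. Akyildiz. Proximal interacting particle Langevin algorithms. arXiv:2406.14292.
\bibitem{Soul}V. De Bortoli, A. Durmus, M. Pereyra, A.~F. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. \emph{Stat. Comput.} 31, 2021.
\bibitem{EM}A.~P. Dempster, N.~M. Laird, D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1977.
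\bibitem{DMM}A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{HJK11}M. Hutzenthaler, A. Jentzen, P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A} 467, 2011.
\bibitem{HJK12}M. Hutzenthaler, A. Jentzen, P.~E. Kloeden. Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients. \emph{Ann. Appl. Probab.} 22, 2012.
\bibitem{JMS}T. Johnston, N. Makras, S. Sabanis. Taming the interacting particle Langevin algorithm: the superlinear case. arXiv:2403.19587.
\bibitem{Kuntz}J. Kuntz, J.~N. Lim, A.~M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. \emph{AISTATS}, 2023.
\bibitem{Lehec}J. Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. arXiv:2101.10695.
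\bibitem{LMS}I. Lytras, N. Makras, S. Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
\bibitem{LN}I. Lytras, A. Ntousis. Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization. arXiv:2605.24937.
\bibitem{PW}F. Pedrotti, P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
\bibitem{Prekopa}A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{RT}G.~O. Roberts, R.~L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli} 2, 1996.
\bibitem{Sab}S. Sabanis. A note on tamed Euler approximations. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Stein}E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
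\bibitem{Tanaka}H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 1979.
\bibitem{Kinetic}P.~F. Valsecchi Oliva, \"O.~D. Akyildiz. Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.
\bibitem{WY}X. Wang, B. Yang. When Langevin Monte Carlo meets randomization: new sampling algorithms with non-asymptotic error bounds beyond log-concavity and gradient Lipschitzness. arXiv:2509.25630.
\end{thebibliography}

\appendix
\section{Proofs of Section 3}
\subsection{The taming functions}\label{app:prop}
Write $U_0=U-\frac\mu2|\cdot|^2$. This function is convex and $g$ is a subgradient of it.

\begin{proof}[Proof of Property \ref{P1}]
Choose $y$ with $|y|=\rho$ and $\langle g(v),y\rangle=\rho|g(v)|$. Then
\[
\langle g(v),v\rangle-\rho|g(v)|\ge U_0(v)-U_0(y)\ge-\tfrac\mu2|v|^2-b .
\]
Multiply by $a(v)\in(0,1]$ and add $\mu|v|^2$.
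\end{proof}

\begin{proof}[Proof of Property \ref{P2}]
We have $h_M(v)=a(v)h(v)+(1-a(v))\mu v$. Strong convexity gives $\langle h(v),v-w\rangle\ge U(v)-U(w)+\frac\mu2|v-w|^2$. Since $Q\le U$ and $\mu|v_\circ|^2\le2b$, Young's inequality gives
\[
\langle\mu v,v-w\rangle=Q(v)-Q(w)+\tfrac\mu2|v-w|^2+\mu\langle v_\circ,v-w\rangle\ge Q(v)-2b-U(w)+\tfrac\mu4|v-w|^2 .
\]
Take the convex combination of the two inequalities.
\end{proof}

\begin{proof}[Proof of Property \ref{P3}]
Write $a=a(v)$, $\Lambda=\Lambda(w)$, $\gamma=|g(w)|$, $e=v-w$ and $\eta=g_M(v)-g(w)$. Then $h_M(v)-h(w)=\mu e+\eta$. We have
\[
2\langle e-u,e\rangle=|e-u|^2+|e|^2-|u|^2,\qquad\lambda|\mu e+\eta|^2\le\tfrac\mu2|e|^2+2\lambda|\eta|^2 .
\]
Expanding the square therefore gives
\begin{equation}\label{expand}
|e-u-\lambda(\mu e+\eta)|^2\le(1-\lambda\mu)|e-u|^2+\lambda(\mu|u|^2+S),
\end{equation}
where $S=-\frac\mu2|e|^2-2\langle e,\eta\rangle+2|u||\eta|+2\lambda|\eta|^2$. By Young's inequality, for every $q\ge0$,
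\begin{equation}\label{young}
-\tfrac\mu2|e|^2+2(|e|+|u|)q+4\lambda q^2\le\mu|u|^2+4q^2/\mu .
\end{equation}
Taking $q=|\eta|\le M+\gamma$ proves the claim when $(w,u)$ is not regular.

Now let $(w,u)$ be regular. Since $\Lambda\ge\mu$, \eqref{regular} gives $\gamma\le M/8$. Put $\Gamma=g(v)-g(w)$. For $|y|\le R$,
\[
U_0(v)+\langle g(v),y-e\rangle\le U_0(w+y)\le U_0(w)+\langle g(w),y\rangle+\tfrac\Lambda2|y|^2,
\]
and also $U_0(w)\le U_0(v)-\langle g(w),e\rangle$. Hence $\langle\Gamma,e\rangle\ge\langle\Gamma,y\rangle-\frac\Lambda2|y|^2$. Choosing $y$ in the direction of $\Gamma$, with length $\min\{R,|\Gamma|/\Lambda\}$, we obtain
\begin{equation}\label{coco}
2\langle\Gamma,e\rangle\ge|\Gamma|\min\{R,|\Gamma|/\Lambda\}.
\end{equation}
Decompose $\eta=a\Gamma-(1-a)g(w)$, and set
\[
p=a|\Gamma|\le2M,\qquad q=(1-a)\gamma,\qquad t=\min\{R,p/\Lambda\}.
\]
By \eqref{coco}, $2a\langle\Gamma,e\rangle\ge pt$. With $|\eta|\le p+q$ and \eqref{young}, this gives
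\[
S\le-pt+2|u|p+4\lambda p^2+\mu|u|^2+4q^2/\mu .
\]
By \eqref{basic}, $1-a\le a|g(v)|/M\le(p+\gamma)/M$. For clipping, $a<1$ forces $M=a|g(v)|\le p+\gamma$, and then $\gamma\le p$. So for both tamings $q^2\le(4p^2\gamma^2+2\chi\gamma^4)/M^2$. Moreover, \eqref{regular} and $p\le2M$ give
\[
4\lambda p+\frac{16p\gamma^2}{\mu M^2}\le\frac{16p}M\Big(\lambda M+\frac{\gamma^2}{\mu M}\Big)\le\frac p{4M}\min\Big\{R,\frac M\Lambda\Big\}\le\frac t2 .
\]
Consequently
\[
S\le p\big(2|u|-t/2\big)+\mu|u|^2+8\chi\gamma^4/(\mu M^2).
\]
If $t=R$, the first term is non-positive. If $t=p/\Lambda$, it is at most $2\Lambda|u|^2$. Insert this in \eqref{expand} and use $\mu\le\Lambda$.
\end{proof}

\subsection{General strongly convex potentials}\label{app:rough}
\subsubsection{Moment and free energy bounds}
Assume the hypotheses of Proposition \ref{rough}, and define
\[
\nu_n=\Law(Z_n),\qquad m_n=\E\|Z_n\|^2,\qquad s_n=\E\avg_i|g_M(V_n^i)|\le M .
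\]
For $z'\in\Hs$ the projection $\Pi$ can be dropped from $\langle G_M(z),z'\rangle$. Since $\Pi$ is a contraction,
\begin{equation}\label{Gsq}
\E\|G_M(Z_n)\|^2\le2\mu^2m_n+2Ms_n .
\end{equation}

\begin{lemma}\label{moment}
For $n\ge0$, $\ m_{n+1}+2\lambda\rho s_n\le(1-\lambda\mu/2)m_n+4\lambda K$.
\end{lemma}
\begin{proof}
The noise has second moment $2\lambda D$. Property \ref{P1} and \eqref{Gsq} give
\[
m_{n+1}\le m_n-\lambda(\mu m_n+2\rho s_n-2b)+2\lambda^2\mu^2m_n+2\lambda^2M^2+2\lambda D .
\]
Now use $\lambda\mu\le1/4$ and $\lambda M^2\le D$.
\end{proof}

\begin{lemma}\label{free}
For $n\ge1$,
\[
\Delta_n:=\Big(\frac{\Ent(\pi^N)}N+\int\bar U\,d\pi^N\Big)-\Big(\frac{\Ent(\nu_n)}N+\E\avg_i\widetilde U(V_n^i)\Big)\le\frac{Ts_n}M+\lambda\mu .
\]
\end{lemma}
\begin{proof}
All terms are finite. For $\pi^N$ this follows from Proposition \ref{target}. The law $\nu_n$ has a bounded density and a finite second moment, and $-2b\le\widetilde U(v)\le\langle h_M(v),v-v_\circ\rangle$ by Property \ref{P2}. The difference of entropies does not depend on the normalisation of Lebesgue measure, so we use $d\theta\,dx^1\cdots dx^N$. The first bracket then equals $-N^{-1}\log\mathcal Z$.

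Put $U_T=\widetilde U+T(1-a)$ and $\mathcal Z_T=\int\big(\int e^{-U_T(\theta,x)}dx\big)^Nd\theta$. Non-negativity of relative entropy gives
\[
N^{-1}\Ent(\nu_n)+\E\avg_iU_T(V_n^i)\ge-N^{-1}\log\mathcal Z_T .
\]
Together with \eqref{basic}, this shows that
\[
\Delta_n\le Ts_n/M+\log(\mathcal Z_T/\mathcal Z)^{1/N}.
\]
At each point $U_T$ is a convex combination of $U$ and $Q-2b+T$. Hence $e^{-U_T}\le e^{-U}+e^{2b-T}e^{-Q}$. Integrate in $x$ and apply Minkowski's inequality in $L^N(d\theta)$. Since $\int_\R e^{-\alpha t^2/2}dt\le(8/\alpha)^{1/2}$, we get
\[
\mathcal Z_T^{1/N}\le\mathcal Z^{1/N}+e^{2b-T}(8/\mu)^{D/2}N^{-d^\theta/(2N)} .
\]
To bound $\mathcal Z$ from below, restrict the integral to the box $|\theta_j|\le\rho/\sqrt{ND}$, $|x_j^i|\le\rho/\sqrt D$. On this box every $|(\theta,x^i)|$ is at most $\rho$, so
\[
\mathcal Z^{1/N}\ge e^{-b}(4\rho^2/D)^{D/2}N^{-d^\theta/(2N)} .
\]
The powers of $N$ cancel, and the definition of $T$ gives
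\[
(\mathcal Z_T/\mathcal Z)^{1/N}\le1+e^{3b-T}\big(2D/(\mu\rho^2)\big)^{D/2}\le1+\lambda\mu .\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition \ref{rough}}
We use the following inequality for the heat flow \cite[Lemma 5]{DMM}. Let $\nu,\nu'$ be probability measures with finite second moments on a Euclidean space, with $\Ent(\nu')<\infty$. Let $\nu^t=\nu*\mathcal N(0,2tI)$ for $t>0$. Then
\begin{equation}\label{evi}
W_2^2(\nu^t,\nu')\le W_2^2(\nu,\nu')+2t\big(\Ent(\nu')-\Ent(\nu^t)\big).
\end{equation}

Put $Z_n'=Z_n-\lambda G_M(Z_n)$ and $w_n=W_2^2(\Law(Z_n'),\pi^N)$. Fix $n\ge1$ and couple $Z_n$ optimally with $Y\sim\pi^N$. Property \ref{P2}, applied to each particle, gives
\[
\|Z_n'-Y\|^2\le\Big(1-\frac{\lambda\mu}2\Big)\|Z_n-Y\|^2-2\lambda\big(\avg_i\widetilde U(V_n^i)-\bar U(Y)\big)+\lambda^2\|G_M(Z_n)\|^2 .
\]
Add $\lambda\mu/4$ times the inequality $\|Z_n'-Y\|^2\le2\|Z_n-Y\|^2+2\lambda^2\|G_M(Z_n)\|^2$ and take expectations. Then bound $W_2^2(\nu_n,\pi^N)$ by \eqref{evi}, with $\nu=\Law(Z'_{n-1})$ and $t=\lambda/N$. The result is
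\[
(1+\lambda\mu/4)w_n\le w_{n-1}+2\lambda\Delta_n+\tfrac98\lambda^2\E\|G_M(Z_n)\|^2 .
\]
Let $r=(1+\lambda\mu/4)^{-1}$, so that $1-\lambda\mu/4\le r\le1-\lambda\mu/5$. Lemma \ref{free}, \eqref{Gsq} and the definition of $\delta$ give
\begin{align*}
w_n&\le rw_{n-1}+\lambda\Big(\frac{2T}M+\frac94\lambda M\Big)s_n+\frac94\lambda^2\mu^2m_n+2\lambda^2\mu\\
&\le rw_{n-1}+\delta\Big(2\lambda\rho s_n+\frac{\lambda\mu}4m_n+\lambda K\Big).
\end{align*}
Adding $\delta$ times the inequality of Lemma \ref{moment} cancels $s_n$. Thus $\Phi_n=w_n+\delta m_{n+1}$ satisfies $\Phi_n\le r\Phi_{n-1}+5\delta\lambda K$, and
\[
w_n\le\Phi_n\le e^{-\mu\lambda n/5}\Phi_0+25\delta K/\mu\qquad(n\ge0).
\]

Proposition \ref{target} and Remark \ref{rem} give $\E\|Y\|^2\le4K/\mu$. Suppose first that $\delta\le1$ and $n\ge1$. Since $\E\|Z_0'\|^2\le m_1\le m_0+K/\mu$, we have $\Phi_0\le3m_1+8K/\mu\le11(m_0+K/\mu)$. Furthermore,
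\[
W_2(\nu_n,\pi^N)\le\sqrt{w_{n-1}}+\sqrt{2\lambda D},\qquad2\lambda D\le\delta K/\mu .
\]
The claim follows because $\sqrt{11}\,e^{1/40}\le4$.

In the remaining cases use $W_2^2(\nu_n,\pi^N)\le2m_n+8K/\mu$. This settles $n=0$. For $\delta>1$, combine it with $m_n\le e^{-\mu\lambda n/2}m_0+8K/\mu$, which follows from Lemma \ref{moment}.\qed

\subsection{Locally Lipschitz gradients}\label{app:smooth}
\subsubsection{The corrected stationary process}
Assume H3-ii, which includes H3-i. Take $R=128\sqrt D$ in the definition of $\Lambda$. Proposition \ref{target} gives $\E\exp(\mu|Y^i-v_\circ|^2/4)\le4^d$ for $Y\sim\pi^N$. Also $\Lambda(w)\le\omega(|w|+R)$ and $|h(w)|\le|h(0)|+|w|\omega(|w|)$. Therefore
\begin{equation}\label{allmom}
\Lambda(Y^i),\ |h(Y^i)|\ \text{and}\ |g(Y^i)|\ \text{have moments of every order, bounded uniformly in }N.
\end{equation}

Let $(B_t)$ be a standard Brownian motion in $\Hs$ with $B_{(n+1)\lambda}-B_{n\lambda}=\sqrt\lambda\,\zeta_{n+1}$, independent of $Z_0$. Let $Y_0\sim\pi^N$ be independent of both, and let
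\[
dY_t=-G(Y_t)\,dt+\sqrt{2/N}\,dB_t .
\]
The drift is locally Lipschitz and monotone, so there is a unique global solution. It is stationary and reversible. Its semigroup on $L^2(\pi^N)$ is $P_t=e^{-t\mathcal A}$, where $\mathcal A\ge0$ is self-adjoint with Dirichlet form $N^{-1}\int\|\nabla f\|^2d\pi^N$; see \cite{BGL}. Let $(\mathcal F_t)$ be the filtration generated by $Z_0$, $Y_0$ and $B$.

The decomposition in the next lemma is that of \cite{PW}. We need it with constants uniform in $N$ and with $L^p$ bounds for each particle.

\begin{lemma}\label{corrector}
There are a map $\psi=(\psi^i)_i:\Hs\to\Hs$ and random vectors $\varepsilon_n$ with $\E[\varepsilon_n|\mathcal F_{n\lambda}]=0$ such that $\widetilde Y_n=Y_{n\lambda}+\psi(Y_{n\lambda})$ satisfies
\[
\widetilde Y_{n+1}=\widetilde Y_n-\lambda G(Y_{n\lambda})+\sqrt{2\lambda/N}\,\zeta_{n+1}-\varepsilon_n .
\]
Moreover, for $2\le p<\infty$ and with $C_p$ depending only on $p$,
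\[
\E\|\varepsilon_n\|^2\le6\lambda^3D\,\E\Lambda(Y_0^1)^2,\qquad\|\psi^i(Y_0)\|_{L^p}\le C_p\lambda\|h(Y_0^1)\|_{L^p}.
\]
\end{lemma}
\begin{proof}
An orthonormal basis of $\Hs$ consists of $d^\theta$ unit shifts of $\theta$ and $Nd^x$ shifts of length $\sqrt N$ of a single $x^i$. Since $\Pi$ is a contraction, almost everywhere
\[
\|\nabla G(z)\|_{\mathrm{HS}}^2\le d^\theta\avg_i\Lambda(v^i)^2+d^x\sum_i\Lambda(v^i)^2=ND\avg_i\Lambda(v^i)^2 .
\]
By \eqref{allmom}, the coordinates of $G$ belong to the domain of the Dirichlet form. Their total energy satisfies $\mathcal I:=\int\|\mathcal A^{1/2}G\|^2d\pi^N\le D\,\E\Lambda(Y_0^1)^2$.

Let $\varphi(\alpha)=(1-e^{-\alpha})^{-1}-\alpha^{-1}$ with $\varphi(0)=1/2$, so that $0\le\varphi\le1$ on $[0,\infty)$. Set $\psi=\lambda\varphi(\lambda\mathcal A)G$. The spectral theorem gives $(P_\lambda-I)\psi=\int_0^\lambda(P_s-I)G\,ds$. Hence
\[
\varepsilon_n=\int_0^\lambda\big(G(Y_{n\lambda+s})-G(Y_{n\lambda})\big)ds-\big(\psi(Y_{(n+1)\lambda})-\psi(Y_{n\lambda})\big)
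\]
is conditionally centred, and the recursion follows from the equation for $Y$. By stationarity and $1-e^{-\alpha}\le\alpha$,
\[
\E\|G(Y_s)-G(Y_0)\|^2\le2s\mathcal I,\qquad\E\|\psi(Y_\lambda)-\psi(Y_0)\|^2\le2\lambda^3\mathcal I .
\]
Thus $\E\|\varepsilon_n\|^2\le(1+\sqrt2)^2\lambda^3\mathcal I\le6\lambda^3\mathcal I$.

For the $L^p$ bound, write $\varphi(\alpha)=\sum_{j\ge0}e^{-\alpha j}-\int_0^\infty e^{-\alpha s}ds$ for $\alpha>0$. Apply the trapezoidal rule with integral remainder on each $[j,j+1]$, $j\ge1$. With $\{s\}$ denoting the fractional part,
\[
\varphi(\alpha)=1+\frac{e^{-\alpha}}2-\int_0^1e^{-\alpha s}ds+\frac12\int_1^\infty\{s\}(1-\{s\})\,\alpha^2e^{-\alpha s}ds,
\]
and this also holds at $\alpha=0$. By Stein's theorem \cite[Chapter III]{Stein}, a symmetric Markov semigroup extends to an analytic family of contractions on $L^p$ in the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$. Cauchy's formula then gives $\|\mathcal A^2P_t\|_{L^p\to L^p}\le C_pt^{-2}$. The last display therefore shows that $\|\varphi(\lambda\mathcal A)\|_{L^p\to L^p}\le C_p$. The same bound holds for $\R^d$-valued functions $f$, by applying it to $\langle f,\xi\rangle$ and averaging $p$-th powers over a standard Gaussian $\xi$. Finally, $\psi^i=\lambda\varphi(\lambda\mathcal A)G^i$, and $G^i=(\avg_jh^\theta(v^j),h^x(v^i))$ has $L^p(\pi^N)$ norm at most $2\|h(Y_0^1)\|_{L^p}$.
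\end{proof}

\subsubsection{Proof of Proposition \ref{smooth}}
Let $e_n=Z_n-\widetilde Y_n\in\Hs$. By Lemma \ref{corrector},
\[
e_{n+1}=\Pi\Big(e_n^i-\lambda\big(h_M(V_n^i)-h(Y_{n\lambda}^i)\big)\Big)_i+\varepsilon_n .
\]
The first term is $\mathcal F_{n\lambda}$-measurable, so it is orthogonal to $\varepsilon_n$ in $L^2$. Apply Property \ref{P3} with $v=V_n^i$, $w=Y_{n\lambda}^i$ and $u=\psi^i(Y_{n\lambda})$. By stationarity,
\[
\E\|e_{n+1}\|^2\le(1-\lambda\mu)\E\|e_n\|^2+\lambda\Xi,\qquad
\Xi=\avg_i\E\mathcal R\big(Y_0^i,\psi^i(Y_0)\big)+6\lambda^2D\,\E\Lambda(Y_0^1)^2 .
\]
The first term of $\mathcal R$ shows that $\E\|\psi(Y_0)\|^2\le\Xi/(4\mu)$. Iterate the recursion, remove the corrector at times $0$ and $n$, and use Proposition \ref{target}. This gives
\[
W_2(\Law(Z_n),\pi^N)\le e^{-\mu\lambda n/2}\big(R_0+\sqrt{D/\mu}\big)+2\sqrt{\Xi/\mu}.
\]

It remains to bound $\Xi$. Fix $i$ and write $(w,u)=(Y_0^i,\psi^i(Y_0))$. Since $\lambda M\le\sqrt D=R/128$, this pair is regular whenever
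\begin{equation}\label{suff}
|u|\le R/4,\qquad\Lambda(w)\le M/R,\qquad|g(w)|^2\le\mu MR/128 .
\end{equation}

\emph{Case (ii).} By \eqref{allmom}, Lemma \ref{corrector}, $M\ge\lambda^{-1/2}$ and Markov's inequality, \eqref{suff} fails with probability at most $C\lambda^8$. Also $\|M+|g(w)|\|_{L^4}^2\le C\lambda^{-2}$. By the Cauchy--Schwarz inequality, the last term of $\mathcal R$ has mean at most $C\lambda^2$. The other terms of $\Xi$ are bounded by \eqref{allmom} and Lemma \ref{corrector}, which gives $\Xi\le C(\lambda^2+\chi M^{-2})$.

\emph{Case (i).} Constants now depend only on $\mu,L,\ell,|h(0)|$ and the order of the moment. Put $\sigma=1+U(w)/D$. Proposition \ref{target} gives
\begin{equation}\label{tail}
\Pb(\sigma>s)\le4^De^{-(s-1)D/2}\le e^{-sD/8}\qquad(s\ge6),
\end{equation}
so each moment of $\sigma$ is bounded independently of $D$ and $N$. From $Q\le U$ and $|v_\circ|\le|h(0)|/\mu$ we get $|w|+|w-v_\circ|\le C\sqrt{\sigma D}$. Hence $h$ is $\Lambda'$-Lipschitz on $B(w,|w-v_\circ|)$ with $\Lambda'=C(\sigma D)^{\ell/2}$. Since $h(v_\circ)=0$, the point $w-h(w)/\Lambda'$ lies in this ball, and so
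\[
0\le U\big(w-h(w)/\Lambda'\big)\le U(w)-|h(w)|^2/(2\Lambda').
\]
Together with H3-i, this yields
\begin{equation}\label{local}
\Lambda(w)\le C(\sigma D)^{\ell/2},\qquad|h(w)|^2+|g(w)|^2\le C(\sigma D)^{\ell/2+1}.
\end{equation}
In particular $\|u\|_{L^p}\le C\lambda D^{\ell/4+1/2}$, and
\[
\E[\Lambda(w)|u|^2]+\lambda^2D\,\E\Lambda(w)^2\le C\lambda^2D^{\ell+1},\qquad\E|g(w)|^4\le CD^{\ell+2}.
\]

We turn to the last term of $\mathcal R$. By \eqref{local}, the second and third conditions in \eqref{suff} hold when
\[
\sigma\le\sigma_0:=c\big(M/D^{(\ell+1)/2}\big)^{2/(\ell+2)} .
\]
Choose $C_0\ge1$ so large that $\sigma_0\ge6$. We have $\sigma_0D\ge cM^{2/(\ell+2)}\ge c\lambda^{-1/(\ell+2)}$, so \eqref{tail} gives $\Pb(\sigma>\sigma_0)\le C\lambda^8$. Next, $\lambda\le\sqrt D/M\le D^{-\ell/2}$ implies $\|u\|_{L^{16}}\le C\lambda^{1/2}R$, and hence $\Pb(|u|>R/4)\le C\lambda^8$. Finally, $\|M+|g(w)|\|_{L^4}^2\le CM^2\le CD\lambda^{-2}$. The last term of $\mathcal R$ therefore has mean at most $CD\lambda^2$. Altogether,
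\[
\Xi\le C\big(\lambda^2D^{\ell+1}+\chi D^{\ell+2}M^{-2}\big),
\]
which completes the proof.\qed

\subsection{Lower bounds}\label{app:lower}
Parts (a) and (c) use the Gaussian recursion
\[
\widetilde X_0=0,\qquad\widetilde X_{n+1}=(1-\lambda)\widetilde X_n+\sqrt{2\lambda}\,\xi_{n+1}^1,
\]
whose law converges to $\mathcal N(0,2/(2-\lambda))$. Below, $\xi$ is a standard normal variable and all constants are absolute.

\subsubsection{Proof of Theorem \ref{T3}(a)}
Put $\beta=\lambda^{1/4}$, $\kappa=\beta^2\le1/2$ and $s=x-1$. For $A\ge M$, to be chosen at the end, let
\[
U(\theta,x)=\tfrac12(\theta^2+x^2)+A\max\{0,\ s,\ 2s-\beta\theta\}.
\]
The maximum vanishes on $B(0,1/2)$, so $\mu=1$, $\rho=1/2$ and $b=1/8$ are admissible. For $\theta>0$ and large $A$, the posterior sees a wall at $s=0$ that does not depend on $\theta$. The particles overshoot this wall by about $\kappa$ and reach the third piece, which pushes $\theta$ with a force of order $\beta$. The four steps below make this precise.

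\emph{Step 1: the maximiser.} Write $k(\theta)=e^{-\theta^2/2}J(\theta)$. The function $J$ is non-decreasing, so $\theta^*\ge0$. For $\theta\ge0$, the region $x\le1$ contributes $\int_{-\infty}^1e^{-x^2/2}dx\ge1$ to $J(\theta)$, and the region $x>1$ contributes at most $1/A$. Hence $e^{(\theta^*)^2/2}\le J(\theta^*)/J(0)\le1+1/A$, and $|\theta^*|\le\sqrt{2/A}$.

\emph{Step 2: the limit $N\to\infty$.} Starting from zero, define a deterministic sequence $\bar\theta_n$ and i.i.d.\ processes $\bar X^i$ by
\[
\bar\theta_{n+1}=(1-\lambda)\bar\theta_n-\lambda\E g_M^\theta(\bar\theta_n,\bar X_n^1),\qquad
\bar X_{n+1}^i=(1-\lambda)\bar X_n^i-\lambda g_M^x(\bar\theta_n,\bar X_n^i)+\sqrt{2\lambda}\,\xi_{n+1}^i .
\]
We claim that for each $n$, $(\theta_n,X_n^1)\to(\bar\theta_n,\bar X_n^1)$ in $L^2$ as $N\to\infty$. The function $g_M$ is bounded, and it is continuous off the lines $s=0$, $s=\beta\theta$ and $2s=\beta\theta$. The point $(\bar\theta_n,\bar X_n^1)$ avoids these lines almost surely, because it is the origin for $n=0$ and $\bar X_n^1$ has a density for $n\ge1$. So the claim at time $n$ implies $g_M(V_n^1)-g_M(\bar\theta_n,\bar X_n^1)\to0$ in $L^2$. Exchangeability and the law of large numbers then give the claim at time $n+1$.

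It therefore suffices to prove $\limsup_n|\bar\theta_n|\ge c\beta$ with $c$ independent of $A$, and then to take $A$ large. We may assume that $|\bar\theta_n|\le\beta$ for all large $n$, and we consider only such $n$. For $|\theta|\le\beta$ we have $g=0$ when $s<-\kappa$. When $s>\kappa$ we have $g=A(-\beta,2)$, and so $|g_M|\ge M/2$. Everywhere $g^\theta\le0\le g^x$. Thus
\begin{equation}\label{push}
-g_M^\theta\ge\tfrac16\beta M\mathbf 1_{\{s>\kappa\}},\qquad0\le g_M^x\le M\mathbf 1_{\{s\ge-\kappa\}} .
\end{equation}

\emph{Step 3: the overshoot.} Let $S_n=\bar X_n^1-1$ and $p_n=\Pb(S_n>\kappa)$. The density $f$ of $S_n$ is a mixture of Gaussian densities of variance $2\kappa^2$. Each of these satisfies $f(y-2\kappa)+f(y+2\kappa)\ge(2/e)f(y)$, hence so does the mixture. Integrating over $|y|\le\kappa$,
\[
\Pb(|S_n|\le\kappa)\le\tfrac e2\big(p_n+\Pb(-3\kappa\le S_n<-\kappa)\big).
\]
On the last event $g=0$ and $\bar X_n^1\le1$, so $S_{n+1}\ge-4\kappa+\sqrt2\kappa\,\xi_{n+1}^1$. This exceeds $\kappa$ when $\xi_{n+1}^1>4$. The event therefore has probability at most $p_{n+1}/\Pb(\xi>4)$, and
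\begin{equation}\label{over}
\Pb(S_n\ge-\kappa)\le C(p_n+p_{n+1}).
\end{equation}

\emph{Step 4: balance of forces.} Put $\bar p=\limsup_nn^{-1}\sum_{j<n}p_j$ and $r_n=\E(\widetilde X_n-\bar X_n^1)$. Since $0\le g_M^x\le M$, we have $0\le\widetilde X_n-\bar X_n^1\le M$. By \eqref{push} and \eqref{over},
\[
r_{n+1}\le(1-\lambda)r_n+C\lambda M(p_n+p_{n+1}),
\]
and summation gives $\limsup_nn^{-1}\sum_{j<n}r_j\le CM\bar p$. By Markov's inequality,
\[
\Pb(\widetilde X_n>3)\le\Pb(\bar X_n^1>2)+r_n\le p_n+r_n .
\]
The limiting variance of $\widetilde X_n$ is at least $1$, so averaging gives $\Pb(\xi>3)\le(1+CM)\bar p$. As $M\ge1$, it follows that $M\bar p\ge c$. Finally, \eqref{push} gives $\bar\theta_{n+1}\ge(1-\lambda)\bar\theta_n+\lambda\beta Mp_n/6$. Averaging once more, $\limsup_n\bar\theta_n\ge\beta M\bar p/6\ge c\beta$.\qed

\subsubsection{Proof of Theorem \ref{T3}(b)}
Take $U=\frac12((\theta+1)^2+x^2)$ and $\mu=1$. Then $\theta^*=-1$, $g=(1,0)$ and $a=M/(M+1)$. Hence $\E\theta_{n+1}=(1-\lambda)\E\theta_n-\lambda M/(M+1)$, and $\E\theta_n\to-M/(M+1)$.\qed

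\subsubsection{Proof of Theorem \ref{T3}(c)}
Let $f(x)=\cos x-e^{-1/2}$ and $U=\frac12|v|^2+\frac16f(x)\sin\theta$. The second summand has a gradient $q(v)$ of norm at most $1$ and a Hessian of norm at most $1/2$, so we take $\mu=1/2$. Since $\E f(\xi)=0$, we have $k'(0)=0$ and $\theta^*=0$.

Here $h_M(v)=\frac{1+a}2v+aq(v)$. Therefore each of $\theta_n$ and $X_n^i$ obeys a recursion $y_{n+1}=\hat y_n+\varsigma\xi_{n+1}$, with $\hat y_n$ adapted, $\varsigma^2\le2\lambda$ and $|\hat y_n|\le(1-\lambda/2)|y_n|+\lambda$. By convexity, $|\hat y_n|^j\le(1-\lambda/2)|y_n|^j+2^{j-1}\lambda$. Using this first with $j=2$ and then with $j=4$ gives $\sup_n\E|V_n^i|^4\le C$. For clipping it follows that
\[
\E|h_M(V_n^i)-h(V_n^i)|\le M^{-3}\E|g(V_n^i)|^4\le C\lambda^{3/2}.
\]

Let $\tau=\limsup_n\E|\theta_n|$. Subtracting the recursions for $X_n^1$ and $\widetilde X_n$ gives $\limsup_n\E|X_n^1-\widetilde X_n|\le\tau+C\lambda^{3/2}$. For $\lambda\le1/2$ we also have $\lim_n\E f(\widetilde X_n)=e^{-1/(2-\lambda)}-e^{-1/2}\le-\lambda/8$. Since $f$ is $1$-Lipschitz and $|f|\le2$,
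\[
\limsup_n\E[f(X_n^1)\cos\theta_n]\le-\lambda/8+3\tau+C\lambda^{3/2}.
\]
By exchangeability, $\E\theta_{n+1}\ge(1-\lambda)\E\theta_n-\frac\lambda6\E[f(X_n^1)\cos\theta_n]-C\lambda^{5/2}$. Hence
\[
\tau\ge\liminf_n\E\theta_n\ge\lambda/48-\tau/2-C\lambda^{3/2},
\]
and $\tau\ge c\lambda$ for all sufficiently small $\lambda$.\qed

\end{document}
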